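\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ri}{{\rm i}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\tr}{tr}

\title{Sharp expansion lengths for the Laplace Green's function\\ in half plane with variable Robin boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many terms a far-field expansion of the half-plane Laplace Green's function needs in the worst case when the Robin impedance $Z(x)+\ri\varepsilon$ varies along the boundary. Here $Z$ is any bounded real function and $\varepsilon>0$ is constant. We consider two boxes on the boundary, of size $d$ and at distance $d$, with $\varepsilon d\le1$. Errors are measured in an $L^2$ operator norm, relative to $1/(2\varepsilon)$. We construct positive analytic impedances that force every $p$-term expansion to have an error of essentially at least $e^{-t}(1-e^{-2t})$, where $t=(p+4)\varepsilon d$. Conversely, we prove that every $Z$ admits an expansion with error at most $Ce^{-ct}$, with constants independent of the size and regularity of $Z$. Thus exponential convergence is uniform in the impedance, but cannot also be uniform in the dissipation. For two boundary half-lines at distance $d$, the result is asymptotically exact: for fixed accuracy $\tau\in(0,1)$ and $\varepsilon d\to0$, the worst-case number of terms is $(1+o(1))\ln(1/\tau)/(\varepsilon d)$.
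\end{abstract}

\section{Introduction}
Time-harmonic waves on deep water are described by a harmonic function in $\R^2_+=\{\bs r=(x,y):y>0\}$ satisfying
\begin{equation}\label{robin}
\frac{\partial u}{\partial\bs n}-Z_\varepsilon u=0\quad\text{on }y=0,\qquad Z_\varepsilon=Z+\ri\varepsilon,
\end{equation}
where $\bs n=(0,-1)$, $Z$ is the wavenumber of the surface wave, and $\varepsilon$ is the dissipation \cite{WL}. For a clean surface $Z$ is constant. It becomes a function of $x$ when, for example, the surface carries a nonuniform floating mass.

Boundary integral solvers are accelerated by the fast multipole method (FMM) \cite{GR} or by hierarchical matrices. Both replace the Green's function, on a pair of separated boxes, by a sum
\begin{equation}\label{sep}
\sum_{j=1}^p a_j(\bs r)b_j(\bs r').
\end{equation}
The least admissible $p$ limits the efficiency of every such method.

For constant $Z$, an explicit Green's function was given in \cite{HDN} and used in an FMM in \cite{PRHD}. Xiang, Wang, Zhang and Cai \cite{XWZC} derived expansions directly from its Fourier integral. Their truncation error is of order $\max\{|Z_\varepsilon|^2d^2,1\}q^{p}$ with $q<1$, once $p$ exceeds a multiple of $|Z_\varepsilon|d$, where $d$ is the distance between the boxes. This estimate deteriorates as $Z$ grows, but it survives the limit $\varepsilon\to0$. A wideband method for the Helmholtz equation, also with constant impedance, appeared recently in \cite{XWLW}.

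For variable coefficients, the closest results known to us are the low-rank approximations of Bebendorf and Hackbusch \cite{BH} and their extension to Robin conditions in \cite{FMP}. They concern coercive problems. In particular, the Robin coefficient in \cite{FMP} has the sign that excludes surface waves. For the Helmholtz equation, Engquist and Zhao \cite{EZ} showed that $p$ must in general grow like a power of the wavenumber.

In this article, we ask how far the exponential convergence in \cite{XWZC} extends when $Z$ is an arbitrary bounded real function and $\varepsilon>0$ is constant. The answer reverses the roles of the two parameters. The dependence on $Z$ can be removed completely, while the rate must degenerate with $\varepsilon$. Let $\Sigma_n$ be the supremum over $Z$ of the $n$-th singular value of the interaction between two boundary intervals of length $\ell$ at distance $d$, multiplied by $2\varepsilon$. We prove that
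\begin{equation}\label{main}
e^{-(n+3)\varepsilon d}\big(1-e^{-2(n+3)\varepsilon\ell}\big)\le\Sigma_n\le 6e^{-c\,n\min\{\varepsilon d,1\}},
\end{equation}
where the upper bound requires $\ell<\infty$ and $c>0$ depends only on $\ell/d$. The lower bound has the exact exponent: for $\ell=\infty$,
\begin{equation}\label{law}
\Sigma_n\to e^{-t}\qquad\text{as }\varepsilon d\to0,\quad n\varepsilon d\to t\in(0,\infty).
\end{equation}

The lower bound comes from impedances that carry $n$ surface waves at once, each with group velocity $1/(n+3)$. The upper bounds express that the velocities of all waves travelling in one direction add up to at most one. The construction uses two-scale expansions about Bloch waves, as in \cite{AP}. The upper bounds adapt the Thomas--Reiche--Kuhn sum rule (see \cite{HS}), Kohn's idea of detecting transport by a phase twist on a ring \cite{Kohn}, and the iteration over nested regions of \cite{BH}.

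The paper is organized as follows. Section \ref{s2} introduces the Green's function and proves the lower bound. Section \ref{s3} proves the upper bounds and transfers the estimates to FMM boxes. Section \ref{s4} concludes. The proofs of the homogenization step and of the sum rules are in the appendices.

\section{Far-field approximation with a variable impedance}\label{s2}
In this section, we first reduce the Green's function to a resolvent on the boundary. We then construct impedances for which it has no short expansion.

\subsection{The Green's function and its singular values}
Throughout, $Z\in L^\infty(\R)$ is real and $\varepsilon>0$. Put $D=-\ri\partial_x$. The Dirichlet-to-Neumann map of $\R^2_+$ is
\begin{equation}\label{Lambda}
\Lambda u(x)=|D|u(x)=\frac1\pi\,{\rm p.v.}\!\int_\R\frac{u(x)-u(x')}{(x-x')^2}\,dx'.
\end{equation}
The operator $H=\Lambda-Z$ is self-adjoint in $L^2(\R)$ with domain $H^1(\R)$. Let $R=(H-\ri\varepsilon)^{-1}$, and let $P_{\bs r}(s)=\pi^{-1}{\rm Im}\,(s-x-\ri y)^{-1}$ be the Poisson kernel. With $\bs r'_{\rm im}=(x',-y')$, the Green's function for \eqref{robin} is
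\[
G(\bs r,\bs r')=\frac1{2\pi}\ln\frac{|\bs r-\bs r'_{\rm im}|}{|\bs r-\bs r'|}+G_{Z_\varepsilon}(\bs r,\bs r'),\qquad
G_{Z_\varepsilon}(\bs r,\bs r')=\langle RP_{\bs r'},P_{\bs r}\rangle .
\]
Indeed, the logarithmic term vanishes on $y=0$ and has normal derivative $-P_{\bs r'}$. That term is handled by the classical FMM, so we study the reaction component $G_{Z_\varepsilon}$. For constant $Z$ it is the Sommerfeld integral treated in \cite{XWZC}. Between the horizontal lines of heights $y'$ and $y$, it is the kernel of $e^{-y\Lambda}Re^{-y'\Lambda}$.

Given $d>0$ and $0<\ell\le\infty$, define
\[
S=(-\ell,0),\qquad T=(d,d+\ell),\qquad X(Z,\varepsilon)=2\varepsilon\,1_TR\,1_S .
\]
Since $1+2\ri\varepsilon R=(H+\ri\varepsilon)R$ is unitary, we have
\begin{equation}\label{contr}
\|2\varepsilon\,1_{\R\setminus S}R\,1_S\|\le1,
\end{equation}
which explains the normalization. For a bounded operator $X$, let
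\[
s_n(X)=\sup_{\dim\mathcal F=n}\ \min_{f\in\mathcal F,\ \|f\|=1}\|Xf\|=\inf_{{\rm rank}\,Y<n}\|X-Y\|.
\]
The quantity in \eqref{main} is $\Sigma_n=\sup_Zs_n(X(Z,\varepsilon))$. By scaling, it depends only on $n$, $\varepsilon d$ and $\ell/d$.

We write $X[H]=2\varepsilon1_T(H-\ri\varepsilon)^{-1}1_S$ for any self-adjoint operator $H$ on scalar or vector functions of $x$. The following lemma lets us pass to limits.

\begin{lemma}\label{lsc}
Let $H_k$ and $H_\infty$ be self-adjoint in $L^2(\R;\C^{j})$ and $L^2(\R;\C^{j'})$, respectively. Let $U_k$ be uniformly bounded $j\times j'$ matrix functions with $\|U_kf\|\to\|f\|$ for all $f$. Suppose that for each $a$ in a core of $H_\infty$ there are $a^{(k)}\in{\rm dom}\,H_k$ with
\[
a^{(k)}-U_ka\to0,\qquad H_ka^{(k)}-U_kH_\infty a\to0 .
\]
Then $\liminf_k s_n(X[H_k])\ge s_n(X[H_\infty])$ for every $n$.
\end{lemma}
\begin{proof}
All resolvents have norm at most $1/\varepsilon$. Hence, for $f=(H_\infty-\ri\varepsilon)a$,
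\[
(H_k-\ri\varepsilon)^{-1}U_kf-U_k(H_\infty-\ri\varepsilon)^{-1}f\to0 .
\]
Such $f$ are dense, so this holds for all $f$. Since $U_k$ commutes with $1_S$ and $1_T$, we get $\|X[H_k]U_kf\|\to\|X[H_\infty]f\|$. This limit and $\|U_kf\|\to\|f\|$ are uniform on the unit sphere of any $n$-dimensional space.
\end{proof}

\subsection{Impedances with many surface waves}
Define
\[
\sigma(\gamma)=e^{-\gamma d}(1-e^{-2\gamma\ell}).
\]
This is the norm of the rank-one kernel $2\gamma e^{-\gamma(x-x')}$ on $T\times S$. It is the singular value contributed by one wave of velocity $\varepsilon/\gamma$. The next theorem, proved in Appendix A, adds one such wave to any impedance, at the price of slowing down the existing ones.

\begin{theorem}\label{split}
Given $0<r<1$, define
\[
\alpha=\frac{2r^2}{1+r^2},\qquad \frac1\beta=\frac1{\alpha(1-\alpha)}-1,\qquad V(\theta)=\frac{1-r^2}{|1-re^{\ri\theta}|^2}.
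\]
There is a real, analytic, $2\pi$-periodic function $Q$ such that, for every real $Z\in L^\infty(\R)$, the impedances
\[
Z_{k,m}(x)=kV(kx)-mQ(kx)+\alpha Z(x),\qquad k,m\in\mathbb N,
\]
satisfy, for all $n\ge1$ and $\varepsilon>0$,
\[
\liminf_{m\to\infty}\,\liminf_{k\to\infty}\,s_n\big(X(Z_{k,m},\varepsilon)\big)\ge s_n\big(X(Z,\varepsilon/\alpha)\oplus\sigma(\varepsilon/\beta)\big).
\]
Here the number $\sigma(\varepsilon/\beta)$ is regarded as an operator on $\C$.
\end{theorem}

The old velocities are multiplied by $\alpha$, and the new wave has velocity $\beta=1-\alpha-O((1-\alpha)^3)$. So almost nothing is lost when $\alpha$ is near one. Iteration gives the lower bound.

\begin{theorem}\label{lower}
Let $n\ge1$, $\varepsilon,d>0$ and $0<\ell\le\infty$. Let $\mathcal Z$ be the set of positive, analytic, $2\pi$-periodic functions. Then
\begin{equation}\label{lb}
\sup_{Z\in\mathcal Z}s_n(X(Z,\varepsilon))\ge\sigma\big((n+3)\varepsilon\big).
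\end{equation}
If $0<\delta\le1$ and the supremum is restricted to those $Z\in\mathcal Z$ with $\sup_x|Z(x)/Z_0-1|\le\delta$ for some constant $Z_0$, it is at least $\sigma\big(9\delta^{-2}(n+3)\varepsilon\big)$.
\end{theorem}
\begin{proof}
Denote the left side of \eqref{lb} by $\Sigma_n^+(\varepsilon)$, and put $\Sigma_0^+=\infty$. If $Z\in\mathcal Z$ and $m$ is fixed, then $Z_{k,m}\in\mathcal Z$ for large $k$. Theorem \ref{split} therefore gives, for every $\alpha\in(0,1)$,
\begin{equation}\label{rec}
\Sigma_n^+(\varepsilon)\ge\min\{\Sigma_{n-1}^+(\varepsilon/\alpha),\ \sigma(\varepsilon/\beta)\}.
\end{equation}
Let $g_n=n+3-1/n$. We prove by induction that $\Sigma_n^+(\varepsilon)\ge\sigma(g\varepsilon)$ for all $\varepsilon>0$ and $g\ge g_n$.

Since $g\ge3$, there is $\alpha\in[1/2,1)$ with $\alpha(1-\alpha)=1/(g+1)$, that is, $\beta=1/g$. This settles $n=1$. For $n\ge2$, put $\alpha_0=g_{n-1}/g_n\in[1/2,1)$. The inequality $\alpha_0(1-\alpha_0)\ge1/(g_n+1)$ is equivalent to
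\[
(g_{n-1}-1)(g_n-g_{n-1}-1)\ge\frac1{g_n+1}.
\]
This holds because the two factors on the left are at least $n-1$ and $1/(n(n-1))$. Hence $\alpha\ge\alpha_0$ and $\alpha g\ge g_{n-1}$. The induction hypothesis gives $\Sigma^+_{n-1}(\varepsilon/\alpha)\ge\sigma(g\varepsilon)$, and \eqref{rec} completes the step. Taking $g=n+3$ proves \eqref{lb}.

For the last statement, apply Theorem \ref{split} once more, with $\alpha=\delta^2/9$. Then $r\le\delta/4$ and $|V-1|\le2r/(1-r)\le2\delta/3$. Thus $|Z_{k,m}/k-1|\le\delta$ for large $k$, and the restricted supremum is at least $\Sigma_n^+(\varepsilon/\alpha)$.
\end{proof}

\begin{remark}
These impedances are large, but size alone does not cause the effect. For constant $Z>0$, the classical rotation of the Fourier contour shows that $R$ is convolution with
\[
\ri e^{\ri Z_\varepsilon|x|}+\frac1\pi\int_0^\infty\frac{se^{-s|x|}}{s^2+Z_\varepsilon^2}\,ds .
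\]
On $T\times S$ the first term has rank one. The second is $O(Z^{-2}x^{-2})$ as $Z\to\infty$.
\end{remark}

\section{Error analysis for arbitrary impedances}\label{s3}
In this section, we show that no impedance is much worse than those of Theorem \ref{lower}. We denote the trace norm by $\|\cdot\|_1$ and the Hilbert--Schmidt norm by $\|\cdot\|_2$. We use two standard tests for an operator $K$ with kernel $k(x,x')$.

\begin{itemize}
\item[(T1)] If $x$ ranges over a bounded interval and $k,\partial_xk\in L^2$, then $K$ is trace class, because the embedding $H^1\subset L^2$ on that interval is Hilbert--Schmidt. The same holds with $x,x'$ exchanged. On $\T=\R/2\pi\mathbb Z$, writing $K=(\lambda+\partial_x)^{-1}(\lambda+\partial_x)K$ gives
\[
\|K\|_1\le C\big(\lambda^{1/2}\|k\|_{L^2}+\lambda^{-1/2}\|\partial_xk\|_{L^2}\big),\qquad\lambda\ge1.
\]
\item[(T2)] The kernel $(x-x')^{-2}$ between two half-lines at distance $a>0$ is trace class. It equals $\int_0^\infty\lambda e^{-\lambda|x-x'|}d\lambda$, and the integrand has rank one and norm $e^{-a\lambda}/2$.
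\end{itemize}

If $\chi$ is real and $\chi'\in C_c^\infty(\R)$, then by \eqref{Lambda} the commutator $[\Lambda,\chi]$ has the principal value kernel
\begin{equation}\label{comm}
\frac{\chi(x)-\chi(x')}{\pi(x-x')^2}.
\end{equation}
It is bounded, since it differs from $\chi'$ times the Hilbert transform by a Hilbert--Schmidt operator.

The analysis rests on two sum rules, proved in Appendix B. In the first we add a confining term $\eta x^2$, $\eta>0$. In Fourier variables, $\Lambda-Z+\eta x^2$ is a bounded perturbation of $-\eta\partial_\xi^2+|\xi|$. It is therefore bounded below, has compact resolvent, and has the Schwartz functions as a core. Multiplication by $\chi$ preserves its domain.

\begin{lemma}\label{sum1}
Fix a smooth $h:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $H=\Lambda-Z+\eta x^2$ with $\eta>0$, let $A=|H-\ri\varepsilon|^{-1/2}$, and let $\chi(x)=h((x-x_0)/a)$ with $a>0$. Then
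\[
\|A[\Lambda,\chi]A\|_2^2\le\frac{C}{a\varepsilon},
\]
where $C$ depends only on $h$.
\end{lemma}

The second sum rule has a sharp constant. Let $\Lambda_\T=|D|$ on $\T$, which is \eqref{Lambda} applied to periodic functions.

\begin{lemma}\label{sum2}
For each $\delta>0$ there are a constant $C_\delta$, a compact interval $I\subset(0,2\pi)$, and a smooth $\psi:\R\to[0,2\pi]$, equal to $0$ to the left of $I$ and to $2\pi$ to the right of $I$, with the following property. Let $\mathcal J$ be the operator in $L^2(\T)$ with principal value kernel
\[
\mathcal J(x,x')=\frac{\ri\sin(\psi(x)-\psi(x'))}{\pi|e^{\ri x}-e^{\ri x'}|^2},\qquad 0<x,x'<2\pi .
\]
Then, for every real $Z\in L^\infty(\T)$ and every linear map $\Phi:\C^n\to L^2(\T)$ with range in $H^1(\T)$ and $\|\Phi\|\le1$,
\[
\tr(\Phi^*\mathcal J\Phi)\le1+\delta+C_\delta\,n\,\|1_I(\Lambda_\T-Z)\Phi\| .
\]
\end{lemma}

We first prove exponential convergence uniformly in $Z$. The nonlocal part of $\Lambda$ is passed from one layer to the next by a local expansion, as in the downward pass of the FMM.

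\begin{theorem}\label{upper}
Let $\ell<\infty$. There is $c>0$, depending only on $\ell/d$, such that for all real $Z\in L^\infty(\R)$, $\varepsilon>0$ and $n\ge1$,
\[
s_n(X(Z,\varepsilon))\le6\exp\big(-c\,n\min\{\varepsilon d,1\}\big).
\]
\end{theorem}
\begin{proof}
After translation and scaling, $T=(-1,1)$ and $S\subset\{|x|\ge\lambda\}$, where $\lambda\in(1,2]$ depends only on $\ell/d$. Constants below depend only on $\lambda$. By Lemma \ref{lsc} with $U_k=1$, it suffices to treat $H=\Lambda-Z+\eta x^2$ uniformly in $\eta>0$. Write its resolvent as $R=A\Omega A$, where $\Omega$ is unitary and $\|A\|\le\varepsilon^{-1/2}$.

Fix an integer $L\ge1$. For $0\le j<L$, put
\[
a=\frac{\lambda-1}{3L},\qquad r_j=1+(3j-1)a\in[2/3,2].
\]
Let $\chi_j$ be a difference of two steps from Lemma \ref{sum1}, with $\chi_j=1$ for $|x|\le r_j+a$ and $\chi_j=0$ for $|x|\ge r_j+2a$. Then $\chi_0=1$ on $T$, every $\chi_j$ vanishes on $S$, and $\chi_{j-1}$ is supported in $|x|\le r_j-a$. Define operators $M_j:L^2\to\ell^2$ and, for $j\ge1$, $E_j:\ell^2\to L^2$ and $D_j:\ell^2\to\ell^2$ by
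\begin{gather*}
(M_ju)_k=\sqrt{k+1}\int_\R\Big(\frac{r_j}x\Big)^k\frac{(1-\chi_j)u}{x^2}\,dx,\qquad
(D_jc)_k=\Big(\frac{r_{j-1}}{r_j}\Big)^kc_k,\qquad k\ge0,\\
E_jc=\frac{\chi_{j-1}}\pi\sum_{k\ge0}\sqrt{k+1}\Big(\frac x{r_j}\Big)^kc_k .
\end{gather*}
Integrating the powers of $x$ gives
\begin{equation}\label{hs}
\|M_j\|_2^2,\ \|E_j\|_2^2,\ \|D_j\|_2^2\ \le\ C\sum_{k\ge0}(1+a/2)^{-2k}\le CL .
\end{equation}

Let $f\in L^2(S)$, $u=Rf$ and $u_j=\chi_ju$. Since $\chi_{j-1}f=0$,
\begin{align*}
(H-\ri\varepsilon)u_{j-1}=[\Lambda,\chi_{j-1}]u
&=[\Lambda,\chi_{j-1}]u_j-\chi_{j-1}\Lambda(1-\chi_j)u\\
&=[\Lambda,\chi_{j-1}]u_j+E_jM_ju,
\end{align*}
where we used $(x-x')^{-2}=\sum_k(k+1)x^k(x')^{-k-2}$. Also $(1-\chi_{j-1})u=(1-\chi_{j-1})u_j+(1-\chi_j)u$, so $M_{j-1}u=M_{j-1}u_j+D_jM_ju$. The vectors $w_j=(A^{-1}u_j,M_ju)$ therefore satisfy
\[
w_{j-1}=K_jw_j,\qquad
K_j=\begin{pmatrix}\Omega A[\Lambda,\chi_{j-1}]A&\Omega AE_j\\ M_{j-1}A&D_j\end{pmatrix},\qquad1\le j<L .
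\]
The recursion starts from
\[
K_Lf:=\sqrt\varepsilon\,w_{L-1}=\sqrt\varepsilon\,\big(\Omega A[\Lambda,\chi_{L-1}]A\,\Omega Af,\ M_{L-1}Rf\big).
\]
By Lemma \ref{sum1} and \eqref{hs}, $\|K_j\|_2^2\le C_0L(1+1/\varepsilon)$ for $1\le j\le L$. Moreover $\varepsilon1_TR1_S=K_0K_1\cdots K_L$, where $K_0(v,c)=\sqrt\varepsilon\,1_TAv$ is a contraction.

Horn's inequality \cite{Simon} states that $\prod_{i\le n}s_i(KK')\le\prod_{i\le n}s_i(K)s_i(K')$. The arithmetic--geometric mean inequality gives $\prod_{i\le n}s_i(K)\le(\|K\|_2^2/n)^{n/2}$. Hence
\[
s_n(X[H])\le2\Big(\frac{C_0L(1+1/\varepsilon)}n\Big)^{L/2}.
\]
Take $L=\lfloor n/(e^2C_0(1+1/\varepsilon))\rfloor$. Then $s_n(X[H])\le2e^{-L}$, which also holds for $L=0$ by \eqref{contr}. Undoing the scaling finishes the proof.
\end{proof}

Next we show that the exponent in Theorem \ref{lower} is exact for small dissipation.

\begin{theorem}\label{exact}
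Let $\varepsilon d\to0$ and $n\varepsilon d\to t\in(0,\infty)$, with $\ell/d\in(0,\infty]$ fixed. Then
\[
e^{-t}(1-e^{-2t\ell/d})\le\liminf\Sigma_n\le\limsup\Sigma_n\le e^{-t}.
\]
In particular, let $\ell=\infty$ and fix $\tau\in(0,1)$. The least $p$ such that every $X(Z,\varepsilon)$ is within $\tau$ of an operator of rank at most $p$ satisfies
\[
p=(1+o(1))\frac{\ln(1/\tau)}{\varepsilon d}\qquad\text{as }\varepsilon d\to0 .
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{lower}. The last statement follows from the first and the monotonicity of $\Sigma_n$ in $n$. For the upper bound we may take $\ell=\infty$. Suppose that $s_n(X(Z,\varepsilon))>\tau>0$ along a subsequence, with $Z$ varying along it. We must show that $t\le\ln(1/\tau)$.

Fix $\delta,\nu>0$ and an integer $L$. Rescale so that $d=2\pi L$; then $\varepsilon\to0$ and $n\varepsilon\to t/(2\pi L)$. Take $I,\psi,\mathcal J$ from Lemma \ref{sum2}. Take $\phi\in C_c^\infty(0,2\pi)$ with $0\le\phi\le1$ and $\phi=1$ near $I$.

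\emph{Step 1: comparison of the line with the circle.} Consider the following operators on $L^2(\R)$, which do not depend on $Z$ or $\varepsilon$:
\[
\mathcal C_1u=1_I\big(\Lambda_\T(\phi u)-\Lambda u\big),\qquad \mathcal C_2=\phi\mathcal J\phi-\ri[\Lambda,\psi].
\]
The periodic extension of $\phi u$ agrees with $u$ near $I$. So $\mathcal C_1$ has a smooth kernel on $I\times\R$, which is $O(|x'|^{-2})$ together with its $x$-derivative. It is trace class by (T1).

The kernel of $\mathcal C_2$ is smooth too. Near a diagonal point in $I$, the singularities of $\mathcal J$ and $\ri[\Lambda,\psi]$ cancel, by \eqref{comm}. Near any other diagonal point both terms vanish. When $x,x'\notin[0,2\pi]$, the kernel is zero if they lie on the same side, and is $\pm2\ri(x-x')^{-2}$ otherwise. Hence $\mathcal C_2$ is trace class by (T1) and (T2).

It follows that $ms_m(\mathcal C_i)\to0$. We can thus choose $m=o(1/\varepsilon)$ with $s_m(\mathcal C_i)=o(\varepsilon)$ for $i=1,2$.

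For $f\in L^2(S)$, write $u=2\varepsilon Rf$, so that $\|u\|\le2\|f\|$. There is an $n$-dimensional space $\mathcal F\subset L^2(S)$ on which $\|1_Tu\|\ge\tau\|f\|$. After imposing at most $2Lm=o(n)$ linear conditions, we have
\begin{equation}\label{small}
\|\mathcal C_i\,u(\cdot+2\pi j)\|=o(\varepsilon)\|f\|,\qquad f\in\mathcal F,\quad i=1,2,\quad0\le j<L .
\end{equation}
We keep the notation $\mathcal F$ and $n=\dim\mathcal F$. The limit of $n\varepsilon$ is unchanged.

\emph{Step 2: one layer.} Define quadratic forms on $\mathcal F$ by $F_j(f)=\int_{2\pi j}^\infty|u|^2dx$. By \eqref{contr},
\begin{equation}\label{forms}
\tau^2\|f\|^2\le F_L(f)\le\dots\le F_0(f)\le\|f\|^2 .
\end{equation}
Choose a basis $f_1,\dots,f_n$ that diagonalizes $F_0$ and $F_1$, normalized so that
\[
F_0(f_i)=(1+\lambda_i)F_1(f_i),\qquad F_1(f_i)=\frac1{\lambda_i+\nu},\qquad\lambda_i\ge0 .
\]
For $f=\sum c_if_i$, define $\Phi c=\phi u$. Then
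\[
\|\Phi c\|^2\le F_0(f)-F_1(f)\le|c|^2,\qquad\|f\|^2\le\frac{|c|^2}{\nu\tau^2}.
\]
Regard $Z|_{(0,2\pi)}$ as a function on $\T$. Since $Hu=\ri\varepsilon u$ for $x>0$,
\[
1_I(\Lambda_\T-Z)\Phi c=\ri\varepsilon1_I\Phi c+\mathcal C_1u .
\]
By \eqref{small}, $\|1_I(\Lambda_\T-Z)\Phi\|\le2\varepsilon$ for small $\varepsilon$. The same equation for $u$ gives the energy balance
\[
\langle\ri[\Lambda,\psi]u,u\rangle=\ri\langle\psi u,Hu\rangle-\ri\langle Hu,\psi u\rangle=2\varepsilon\int_\R\psi|u|^2dx\ge4\pi\varepsilon F_1(f),
\]
where the inner product is linear in its first argument. Sum this over the basis and use \eqref{small} for $\mathcal C_2$. Lemma \ref{sum2} then gives
\[
4\pi\varepsilon\sum_{i=1}^n\frac1{\lambda_i+\nu}\le\tr(\Phi^*\mathcal J\Phi)+o(1)\le\Theta+o(1),\qquad\Theta=1+\delta+\frac{C_\delta t}{\pi L}.
\]
So the mean of the numbers $1/(\lambda_i+\nu)$ is at most $L\Theta/(2t)+o(1)$. The function $s\mapsto\ln(1+1/s)$ is convex and decreasing. By Jensen's inequality,
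\begin{equation}\label{drop}
\frac1n\ln\frac{\det F_0}{\det F_1}\ge\frac1n\sum_i\ln(1+\lambda_i+\nu)-\nu\ge\ln\Big(1+\frac{2t}{L\Theta}\Big)-\nu-o(1).
\end{equation}

\emph{Step 3: summation.} By translation, \eqref{drop} holds for each pair $F_j,F_{j+1}$ with $0\le j<L$. Adding these inequalities and using \eqref{forms}, we obtain
\[
2\ln\frac1\tau\ge L\ln\Big(1+\frac{2t}{L\Theta}\Big)-L\nu .
\]
Let $\nu\to0$, then $L\to\infty$, and finally $\delta\to0$. This gives $\ln(1/\tau)\ge t$.
\end{proof}

Finally, we return to sources and targets inside the half-plane. Take $\ell=d$, and consider the boxes $B_s=S\times(0,d)$ and $B_t=T\times(0,d)$. For a kernel $K$ on $B_t\times B_s$, put
\[
\|K\|_*=\sup_{0<y,y'<d}\|K(\cdot,y;\cdot,y')\|_{L^2(S)\to L^2(T)}\le d\sup|K| .
\]
Let $\mathcal E_p(Z,\varepsilon)$ be the distance in this norm from $G_{Z_\varepsilon}$ to the sums \eqref{sep}. The factors may depend on $Z$ and $\varepsilon$ in any way, and need only be square integrable on horizontal segments.

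\begin{theorem}\label{boxes}
There are absolute constants $C,c>0$ such that, for $0<\varepsilon d\le1$, $p\ge1$ and $t=(p+4)\varepsilon d$,
\[
e^{-t}(1-e^{-2t})\le2\varepsilon\sup_{Z\in\mathcal Z}\mathcal E_p(Z,\varepsilon)\le2\varepsilon\sup_{Z\in L^\infty(\R;\R)}\mathcal E_p(Z,\varepsilon)\le Ce^{-ct}.
\]
\end{theorem}
\begin{proof}
For $0<y<d$ we have $\mathcal E_p\ge s_{p+1}(1_Te^{-y\Lambda}Re^{-y\Lambda}1_S)$. As $y\to0$ these operators converge strongly to $1_TR1_S$. Hence $2\varepsilon\mathcal E_p\ge s_{p+1}(X(Z,\varepsilon))$, and the lower bound follows from Theorem \ref{lower}.

For the upper bound, scale to $d=1$. Let $S',T'$ be the $1/3$-neighborhoods of $S,T$. Then
\[
G_{Z_\varepsilon}=\langle1_{T'}R1_{S'}P_{\bs r'},P_{\bs r}\rangle+\langle RP_{\bs r'},1_{\R\setminus T'}P_{\bs r}\rangle+\langle1_{T'}R1_{\R\setminus S'}P_{\bs r'},P_{\bs r}\rangle .
\]
By Theorem \ref{upper} and $\|e^{-y\Lambda}\|\le1$, the first term has an $m$-term approximation with error at most $C\varepsilon^{-1}e^{-c\varepsilon m}$.

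The $L^2$-valued function $z\mapsto1_{\R\setminus T'}(s)/(s-z)$ is holomorphic in $\C\setminus(\R\setminus T')$. This domain is simply connected and contains $\overline{B_t}$. Expand the function in powers of a conformal map onto the unit disc, and take imaginary parts. This approximates $1_{\R\setminus T'}P_{\bs r}$ from a fixed space of dimension $2m$, with $L^2$ error at most $Cq^m$ uniformly in $\bs r\in B_t$, where $q<1$ is absolute. So the second term has a $2m$-term approximation with error at most $C\varepsilon^{-1}q^m$. The third term is treated in the same way. Take $m=\lfloor p/5\rfloor$.
\end{proof}

\begin{remark}
The estimates of \cite{XWZC} are in the maximum norm. Since $\|K\|_*\le d\sup|K|$, the worst-case maximum error of the best $p$-term expansion is at least $e^{-t}(1-e^{-2t})/(2\varepsilon d)$. For fixed $p$ this tends to $p+4$ as $\varepsilon d\to0$. In that norm, too, convergence cannot be uniform in both $Z(x)$ and $\varepsilon$.
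\end{remark}

\section{Conclusion}\label{s4}
For a bounded real impedance $Z(x)$ with constant dissipation $0<\varepsilon\le1/d$, the best far-field expansion on a pair of separated boxes converges exponentially, uniformly in $Z$. The worst-case rate is proportional to $\varepsilon d$. On the boundary, the constant in the exponent is exactly one in the limit \eqref{law}. Up to a constant factor, the same rate is forced by impedances within any fixed relative distance of a constant.

The upper bounds prove that short expansions exist, but do not give a fast way to compute them. The examples come from iterated limits, and we have not estimated their size. The optimal number of terms under a prescribed bound on $\|Z\|_{L^\infty}$ remains to be determined.

\appendix
\section{Proof of Theorem \ref{split}}
Put $W=\alpha Z$ and $\kappa=\sqrt{1-\alpha}$. We apply Lemma \ref{lsc} twice. Each limit operator is a Fourier multiplier plus a bounded operator, so the band-limited $L^2$ functions form a core. In both cases $\|U_kf\|\to\|f\|$ follows from the Riemann--Lebesgue lemma.

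\emph{Step 1: the periodic cell.} Write $[g]$ for the mean of $g$ over $\T$, and use the inner product $[g\bar h]$. Let $J$ multiply the $j$-th Fourier coefficient by ${\rm sgn}\,j$, with ${\rm sgn}\,0=0$. The M\"obius map
\[
b(\theta)=\frac{e^{\ri\theta}-r}{1-re^{\ri\theta}}
\]
has $|b'|=V$. Conformal invariance gives $\Lambda_\T(g\circ b)=V\cdot(\Lambda_\T g)\circ b$ for functions $g$ on the unit circle. Hence the kernel of $\mathcal L=\Lambda_\T-V$ is spanned by $b$ and $\bar b$. Since $[b]=-r$ and $[b^2]=r^2$, it has the orthonormal basis
\[
e_1=\sqrt{\frac2{1+r^2}}\,{\rm Re}\,b,\qquad e_2=\sqrt{\frac2{1-r^2}}\,{\rm Im}\,b .
\]
Using also $Jb=b+r$ and $J\bar b=-\bar b-r$, we find
\begin{equation}\label{cell}
[e_1]^2=\alpha,\qquad[e_2]=0,\qquad Je_1=\ri\kappa e_2,\qquad[e_1Je_2]=-\ri\kappa,\qquad[e_2Je_2]=0 .
\end{equation}
The functions $e_1^2,e_2^2$ are even and linearly independent, and $e_1e_2$ is odd. So some real linear combination $Q$ of $e_1^2,e_2^2$ satisfies
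\begin{equation}\label{Q}
[Qe_1^2]=[Qe_1e_2]=0,\qquad[Qe_2^2]=1 .
\end{equation}

\emph{Step 2: the limit $k\to\infty$.} Let $g$ be band-limited and let $e$ be smooth and periodic. For $j\ne0$ and $|\xi|\le k$ we have $|jk+\xi|=|j|k+\xi\,{\rm sgn}\,j$. Hence, for large $k$,
\begin{equation}\label{twoscale}
\big(\Lambda-kV(kx)\big)\big(g(x)e(kx)\big)=kg\,(\mathcal Le)(kx)+(Dg)\,(Je)(kx)+[e]\Lambda g .
\end{equation}
For $a=(a_1,a_2)$, put $U_ka=a_1e_1(kx)+a_2e_2(kx)$. If $a$ is band-limited, then
\begin{gather*}
(\Lambda-Z_{k,m})U_ka=F(x,kx)-U_kWa,\\
F(x,\theta)=\sum_{j=1}^2\Big(Da_j(x)\,Je_j(\theta)+[e_j]\Lambda a_j(x)+ma_j(x)Q(\theta)e_j(\theta)\Big).
\end{gather*}
By \eqref{cell} and \eqref{Q}, the projection of $F(x,\cdot)$ onto $\ker\mathcal L$ has coordinates $(\mathcal M_ma)(x)$, where
\[
\mathcal M_m=\begin{pmatrix}\alpha\Lambda&-\ri\kappa D\\ \ri\kappa D&m\end{pmatrix}.
\]
The remainder $F^\perp$ is a finite sum of products of band-limited functions of $x$ and smooth functions of $\theta$ orthogonal to $\ker\mathcal L$. As $\mathcal L$ is elliptic and self-adjoint, $\mathcal L^{-1}F^\perp$ is a sum of the same kind. Set
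\[
a^{(k)}=U_ka-k^{-1}(\mathcal L^{-1}F^\perp)(x,kx).
\]
By \eqref{twoscale}, $(\Lambda-Z_{k,m})a^{(k)}=U_k(\mathcal M_m-W)a+O(1/k)$ in $L^2$. Lemma \ref{lsc} gives
\begin{equation}\label{lim1}
\liminf_{k\to\infty}s_n(X(Z_{k,m},\varepsilon))\ge s_n(X[\mathcal M_m-W]).
\end{equation}

\emph{Step 3: the limit $m\to\infty$.} Put $\xi_0=\alpha/\kappa^2$. The symbol of $\mathcal M_m$ is singular at the frequencies $0$ and $-m\xi_0$, and we expand about both. For band-limited $a_1$,
\begin{equation}\label{q1}
\mathcal M_m\begin{pmatrix}a_1\\-\ri\kappa Da_1/m\end{pmatrix}=\begin{pmatrix}\alpha\Lambda a_1\\0\end{pmatrix}+O(1/m).
\end{equation}
For a band-limited vector function $v$ and large $m$, we have $\mathcal M_m(e^{-\ri m\xi_0x}v)=e^{-\ri m\xi_0x}(mN_0+N_1D)v$, where
\[
N_0=\begin{pmatrix}\alpha^2/\kappa^2&\ri\alpha/\kappa\\-\ri\alpha/\kappa&1\end{pmatrix},\qquad
N_1=\begin{pmatrix}-\alpha&-\ri\kappa\\ \ri\kappa&0\end{pmatrix}.
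\]
The kernel of the Hermitian matrix $N_0$ is spanned by $w=(\kappa,\ri\alpha)^{\rm T}/\sqrt{\kappa^2+\alpha^2}$, and
\[
\langle N_1w,w\rangle=\frac{\alpha\kappa^2}{\kappa^2+\alpha^2}=\beta .
\]
So there is $w'$ with $N_0w'=(\beta-N_1)w$. For band-limited $a_2$,
\begin{equation}\label{q2}
\mathcal M_m\Big(e^{-\ri m\xi_0x}\big(a_2w+m^{-1}(Da_2)w'\big)\Big)=e^{-\ri m\xi_0x}(\beta Da_2)w+O(1/m).
\end{equation}
Let $U_ma=(a_1,0)^{\rm T}+e^{-\ri m\xi_0x}a_2w$. This map commutes with the bounded scalar function $W$. By \eqref{q1}, \eqref{q2} and Lemma \ref{lsc},
\begin{equation}\label{lim2}
\liminf_{m\to\infty}s_n(X[\mathcal M_m-W])\ge s_n\big(X[\alpha\Lambda-W]\oplus X[\beta D-W]\big).
\end{equation}
The first summand is $X(Z,\varepsilon/\alpha)$. In the second, conjugation by $\exp(\ri\beta^{-1}\int_0^xW)$ removes $W$. With $\gamma=\varepsilon/\beta$, the kernel of $2\varepsilon(\beta D-\ri\varepsilon)^{-1}$ is $2\ri\gamma e^{-\gamma(x-x')}1_{x>x'}$. So the second summand has rank one and norm $\sigma(\gamma)$. The theorem follows from \eqref{lim1} and \eqref{lim2}. \qed

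\section{Proofs of Lemmas \ref{sum1} and \ref{sum2}}
\begin{proof}[Proof of Lemma \ref{sum1}]
The double commutator $\mathcal T=[\chi,[H,\chi]]$ has kernel
\[
\frac{(\chi(x)-\chi(x'))^2}{\pi(x-x')^2}.
\]
It is trace class by (T1) and (T2), and scaling gives $\|\mathcal T\|_1=C/a$. Let $\varphi_j$ be an orthonormal eigenbasis of $H$ with eigenvalues $E_j$, and let $\chi_{jk}=\langle\chi\varphi_j,\varphi_k\rangle$. Then
\[
\langle\mathcal T\varphi_j,\varphi_j\rangle=2\sum_k(E_k-E_j)|\chi_{jk}|^2 .
\]
Sum over the finitely many $j$ with $E_j\le E$. The terms with $E_k\le E$ cancel in pairs, which leaves
\[
2\sum_{E_j\le E<E_k}(E_k-E_j)|\chi_{jk}|^2\le\|\mathcal T\|_1 .
\]
Integrate over $E\in\R$ against $dE/(E^2+\varepsilon^2)$. For $E_j<E_k$,
\[
\int_{E_j}^{E_k}\frac{dE}{E^2+\varepsilon^2}\ge\Big|\int_{E_j}^{E_k}\frac{dE}{(E-\ri\varepsilon)^2}\Big|=\frac{E_k-E_j}{|E_j-\ri\varepsilon||E_k-\ri\varepsilon|}.
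\]
Therefore
\[
\|A[\Lambda,\chi]A\|_2^2=\sum_{j,k}\frac{(E_k-E_j)^2|\chi_{jk}|^2}{|E_j-\ri\varepsilon||E_k-\ri\varepsilon|}\le\frac\pi\varepsilon\|\mathcal T\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{sum2}]
\emph{Step 1: the phase twist.} Fix $\omega\in C_c^\infty(-2,2)$ with $0\le\omega\le1$ and $\omega=1$ on $[-1,1]$. For $0<\rho<1$, let $I=[\rho,2\pi-\rho]$ and
\[
\psi(x)=x-x\,\omega\Big(\frac x\rho\Big)-(x-2\pi)\,\omega\Big(\frac{x-2\pi}\rho\Big),\qquad0\le x\le2\pi,
\]
extended by constants. Then $U=e^{\ri\psi}$ is smooth on $\T$ and equals $1$ outside $I$. Write $H=\Lambda_\T-Z$. The off-diagonal kernel of $\Lambda_\T$ is $-\pi^{-1}|e^{\ri x}-e^{\ri x'}|^{-2}$, and \eqref{Lambda} gives
\begin{equation}\label{twist}
U^*HU=H+\mathcal T+\mathcal J,\qquad UHU^*=H+\mathcal T-\mathcal J,
\end{equation}
where now $\mathcal T$ has kernel
\[
\frac{|1+k(x,x')|^2}{2\pi},\qquad k(x,x')=\frac{g(x)-g(x')}{e^{\ri x}-e^{\ri x'}},\qquad g=U-e^{\ri x}.
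\]
The function $g$ is supported on an arc of length $4\rho$, and $|g^{(j)}|\le C\rho^{1-j}$ for $j=0,1,2$. Thus $|k|\le C$. By the Cauchy--Schwarz inequality,
\[
\sum_j|j||\hat g_j|^2\le C\rho^2,\qquad\sum_j|j|^3|\hat g_j|^2\le C .
\]
The divided difference of $e^{\ri jx}$ is a sum of $|j|$ monomials $\pm e^{\ri lx}e^{\ri(j-1-l)x'}$ with $|l|\le|j|$. All these monomials are orthogonal. Hence $\|k\|_{L^2}\le C\rho$ and $\|\partial_xk\|_{L^2}\le C$. The constant kernel $1/(2\pi)$ has trace norm one. Applying (T1) with $\lambda=1/\rho$ to $2\,{\rm Re}\,k+|k|^2$, we obtain
\begin{equation}\label{Tnorm}
\|\mathcal T\|_1\le1+C\sqrt\rho .
\end{equation}

\emph{Step 2: turning approximate solutions into null vectors.} Let $\eta=\|1_IH\Phi\|$ and $0<\mu\le1$. Let $\Psi=(\Phi,\bar\Phi):\C^{2n}\to L^2(\T)$, where $\bar\Phi$ has the complex conjugate columns. Split $H\Psi=\Xi_0+\Xi_1$ with $\Xi_1=1_IH\Psi$. Since $H$ commutes with complex conjugation,
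\[
\|\Psi\|\le\sqrt2,\qquad\|\Xi_1\|\le\sqrt2\,\eta,\qquad U\Xi_0=U^*\Xi_0=\Xi_0 .
\]
On $L^2(\T)\oplus\C^{2n}$, define
\[
H'=\begin{pmatrix}H&-\mu^{-1}\Xi_0\\-\mu^{-1}\Xi_0^*&\mu^{-2}\Psi^*H\Psi\end{pmatrix},\qquad\widetilde\Psi=\begin{pmatrix}\Psi\\ \mu\,{\rm Id}\end{pmatrix}.
\]
Extend $U$ by the identity, and $\mathcal T,\mathcal J$ by zero. Then \eqref{twist} holds with $H'$ in place of $H$. Moreover,
\[
H'\widetilde\Psi=\begin{pmatrix}\Xi_1\\ \mu^{-1}\Xi_1^*\Psi\end{pmatrix},\qquad\|H'\widetilde\Psi\|\le\frac{4\eta}\mu .
\]
Let $\Pi$ be the orthogonal projection onto the range of $\widetilde\Psi$. As $\|\widetilde\Psi c\|\ge\mu|c|$, we have $\|H'\Pi\|\le4\eta/\mu^2$. Put $H''=(1-\Pi)H'(1-\Pi)$. This operator is self-adjoint, bounded below, has compact resolvent, and vanishes on the range of $\Pi$. Since $\Pi$ has rank $2n$,
\begin{equation}\label{pert}
\|H'-H''\|_1\le16n\eta/\mu^2 .
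\end{equation}

\emph{Step 3: the minimum principle.} Let $P$ be the spectral projection of $H''$ for $(-\infty,0)$, which has finite rank. Let $\widetilde\Psi_+$ and $\widetilde\Psi_-$ consist of the first and last $n$ columns of $\widetilde\Psi$. Put
\[
Q_\pm=\frac{\widetilde\Psi_\pm\widetilde\Psi_\pm^*}{1+\mu^2},\qquad\text{so that}\quad0\le Q_\pm\le\Pi .
\]
If $0\le\Gamma\le1$ has finite rank and range in the domain of $H''$, then $\tr(H''\Gamma)$ is at least the sum of the negative eigenvalues of $H''$. Both operators $P+Q_\pm$ attain this minimum. Conjugating them by $U$ or $U^*$ therefore cannot decrease the trace. By \eqref{twist} and \eqref{pert},
\[
0\le\tr\big((P+Q_\pm)(\mathcal T\mp\mathcal J)\big)+32n\eta/\mu^2 .
\]
Adding the two inequalities cancels $\tr(P\mathcal J)$ and gives
\[
\tr\big((Q_+-Q_-)\mathcal J\big)\le2\|\mathcal T\|_1+64n\eta/\mu^2 .
\]
The self-adjoint operator $\mathcal J$ has a purely imaginary kernel, so $\tr(\bar\Phi^*\mathcal J\bar\Phi)=-\tr(\Phi^*\mathcal J\Phi)$. With \eqref{Tnorm}, this yields
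\[
\tr(\Phi^*\mathcal J\Phi)\le(1+\mu^2)\big(1+C\sqrt\rho+32n\eta/\mu^2\big).
\]
Choose $\rho$ and $\mu$ so that $(1+\mu^2)(1+C\sqrt\rho)\le1+\delta$.
\end{proof}

\end{document}
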